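# A Characterization of Universal Multi-Objective Sequential Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single loss, one prediction strategy is asymptotically optimal on every stationary and ergodic process. Extensions to several objectives have relied on convexity, which fails for criteria as basic as variance. In this paper we allow any continuous objective and any closed constraint on the vector of average losses, and we determine when a universal strategy exists. For finite observation spaces we give a necessary and sufficient condition, with no further assumptions: connected sets of optimal solutions must admit a stable selection. For compact observation spaces the condition remains sufficient, and a non-degenerate problem has a universal strategy if and only if it has no phase transition. It follows that an objective can be minimized universally for all losses exactly when it is quasi-convex. It also follows that growth-optimal investment under a strictly feasible variance constraint has a universal strategy for simple returns, but may have none for log-returns.

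## 1 Introduction

In non-parametric sequential prediction with a single loss, ignorance of the source costs nothing in the long run. There is a *universal* strategy, whose average loss converges almost surely to the optimal value on every stationary and ergodic process [1, 2]. A player with several objectives is instead judged by a vector of average losses, and wants to minimize a function of this vector subject to constraints. Such problems are often not convex. An investor who limits the variance of returns, for instance, constrains a second moment minus a squared mean, which is a concave function of two averages.

Against an adversary, constrained and risk-adjusted benchmarks are in general unattainable [9, 15]. The closed sets that can be approached against every opponent were characterized in [21], and opportunistic strategies reach convexified targets against restricted opponents [3, 16]. For i.i.d. data, convex problems are treated in [12, 14]. Uziel and El-Yaniv [22] introduced multi-objective prediction of stationary and ergodic processes, with bounds on averages of convex losses. Related portfolio problems are studied in [13, 23]. The variance constraint is a motivating example in [22], but it is not a bound on an average loss. To our knowledge, it was not known which multi-objective problems admit a universal strategy.

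In this work we answer that question. The answer depends only on how the optimal set varies with the *predictive law*, which is the distribution of the conditional law of the next observation.

- For finite observation spaces, a universal strategy exists if and only if the optimal sets admit a *stable selection* of connected subsets (Theorems 2 and 3). No convexity, uniqueness or constraint qualification is assumed, and randomization does not help.
- For compact observation spaces, the condition is sufficient. For non-degenerate problems, universality is equivalent to the absence of a *phase transition*, that is, a jump between connected components of the optimal set (Theorem 4). Almost every linear perturbation of an unconstrained problem is non-degenerate.
- Without constraints, the objectives that are universally attainable for all losses are exactly the quasi-convex ones, whereas on i.i.d. data every continuous objective is attainable (Corollaries 2 and 3). Corollary 4 treats the variance constraint.

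Connectedness matters because averages move slowly. A player who keeps changing between separated optima spends time between them, so the player must eventually commit to one. The main task is to identify the commitments that ergodic data can support.

Several ideas are borrowed. Our steering rule is Blackwell's [5], applied to the forecasts of [1, 17]. The category argument builds on Parthasarathy's approximation by periodic measures [19], and resembles the locking sequences of [6]. Stable selections are analogous to essential components of fixed-point sets [11]. Topological criteria for the related problem of hypothesis testing appear in [8, 18, 20].

**Outline.** Section 2 defines the problem and states the characterization. Section 3 identifies the optimal value and proves necessity. Section 4 presents Algorithm 1 and proves sufficiency. Section 5 derives the phase-transition criterion and its applications.

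## 2 Problem Formulation

Let the observation space $\mathcal X$ and the prediction space $\mathcal Y$ be compact metric spaces. Let $\mathcal Z\subset\mathbb R^D$ be compact and convex, and let $\ell:\mathcal Y\times\mathcal X\to\mathcal Z$ be continuous. The observations form a stationary and ergodic process $(X_n)_{n\in\mathbb Z}$. A strategy chooses $y_n$ as a Borel function of $X_1^{n-1}$ and a random seed $\xi$ that is independent of the process. Write
$$\ell_n=\ell(y_n,X_n),\qquad \bar\ell_n=\frac1n\sum_{i=1}^n\ell_i .$$
Let $L$ be the set of accumulation points of $(\bar\ell_n)$. Since $|\bar\ell_{n+1}-\bar\ell_n|\to0$, the set $L$ is a *continuum*: it is nonempty, compact and connected.

The player is given a continuous objective $\Phi:\mathcal Z\to\mathbb R$ and a closed constraint set $\Gamma\subseteq\mathcal Z$. The game of [22] is the case $\ell=(u,c)$, $\Phi(v)=v_1$, $\Gamma=\{v_2\le\gamma\}$. The case $\Phi=0$ is the problem of approaching a closed set.

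Let $\Delta$ be the set of probability measures on $\mathcal X$, with distance
$$\|p-q\|=\sum_{k\ge1}2^{-k}\Big|\int f_k\,d(p-q)\Big|,$$
where $(f_k)$ is dense in $C(\mathcal X,[0,1])$. Let $\mathcal M$ be the set of probability measures on $\Delta$, with the Wasserstein distance $\rho$ of order one. Both spaces are compact and convex, and carry the weak topology.

**Definition 1 (Predictive law).** Let $p_n\in\Delta$ be the conditional law of $X_n$ given $X_{-\infty}^{n-1}$. The *predictive law* of the process is the distribution $\mu\in\mathcal M$ of $p_0$.

Put $\ell(y,p)=\int\ell(y,x)\,p(dx)$ and $h(\theta,p)=\min_y\langle\theta,\ell(y,p)\rangle$. Define
$$K(\mu)=\{\mathbb E\,\ell(Y,W):\ (W,Y)\text{ is a random element of }\Delta\times\mathcal Y,\ W\sim\mu\}.$$
This set is compact and convex. Minimizing over $Y$ pointwise gives
$$\min_{v\in K(\mu)}\langle\theta,v\rangle=\int h(\theta,p)\,\mu(dp).\tag{1}$$
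The functions $h(\theta,\cdot)$ with $|\theta|\le1$ are equicontinuous, so $K$ is continuous in the Hausdorff metric.

Call $\mu$ *feasible* if $K(\mu)\cap\Gamma\ne\emptyset$. Define the optimal value and the optimal set by
$$\mathcal V^*(\mu)=\min_{K(\mu)\cap\Gamma}\Phi,\qquad G(\mu)=\operatorname*{arg\,min}_{K(\mu)\cap\Gamma}\Phi,$$
with $\mathcal V^*=\infty$ at infeasible laws. The function $\mathcal V^*$ is lower semicontinuous, and it is continuous if $\Gamma=\mathcal Z$. Throughout, $\mathcal N$ is an arbitrary set of feasible laws, for example all of them.

**Definition 2 (Universality).** A strategy is *$\mathcal N$-universal* if, for every stationary and ergodic process with predictive law $\mu\in\mathcal N$, almost surely
$$\operatorname{dist}(\bar\ell_n,\Gamma)\to0\quad\text{and}\quad\Phi(\bar\ell_n)\to\mathcal V^*(\mu).$$

Write $\mu\preceq\nu$ if there are $W\sim\mu$ and $W'\sim\nu$ with $\mathbb E[W'\mid W]=W$. This is Blackwell's order [4], in which $\nu$ is the more informative law.

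**Definition 3 (Verifiable set).** An *uncertainty functional* is the pointwise limit $\Psi$ of a non-increasing sequence of continuous convex functions $\Psi_m:\mathcal M\to[0,\infty)$, each satisfying $\Psi_m(\mu)\ge\Psi_m(\nu)$ whenever $\mu\preceq\nu$. A subset of $\mathcal M$ is *verifiable* if it is a countable union of sets $U\cap\{\Psi>0\}$, with $U$ open and $\Psi$ an uncertainty functional.

In particular, open sets are verifiable. Lemma 6 will explain the name. Open sets and balls in $\mathcal Z$ are always understood relative to $\mathcal Z$.

**Definition 4 (Stable selection).** A *stable selection* assigns to each $\mu\in\mathcal N$ a nonempty family $\Sigma(\mu)$ of continua contained in $G(\mu)$, such that for every open $O\subseteq\mathcal Z$ the set
$$\Sigma^-(O)=\{\mu\in\mathcal N:\ C\subseteq O\text{ for some }C\in\Sigma(\mu)\}$$
is the intersection of $\mathcal N$ with a verifiable set.

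For example, take $\mathcal X=\{0,1\}$ and $0<b\le a<1$. Suppose there are just two possible optima, the first optimal exactly when $\mathbb EX_0\le a$ and the second exactly when $\mathbb EX_0\ge b$. If $b<a$, a stable selection keeps the first when $\mathbb EX_0<a$ and the second when $\mathbb EX_0>b$. If $a=b$, we will see that no universal strategy exists.

Definitions 3 and 4 mention neither strategies nor processes. Theorems 2 and 3 together give the following.

**Main Theorem.** *If a stable selection exists, then there is a deterministic $\mathcal N$-universal strategy. Conversely, if $\mathcal X$ is finite and there is an $\mathcal N$-universal strategy, even a randomized one, then a stable selection exists.*

Fix a countable dense set $\mathcal Z_0\subseteq\mathcal Z$. Let $\mathcal B$ be the countable family of nonempty finite unions of open balls with centers in $\mathcal Z_0$ and rational radii.

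## 3 Optimality of $\mathcal V^*$ and Necessity of Stable Selections

We begin with the vector form of Algoet's lower bound [2]. We then prove two lemmas that turn a universal strategy into a stable selection.

**Theorem 1 (Optimality of $\mathcal V^*$).** *For every strategy and every stationary and ergodic process with predictive law $\mu$, we have $L\subseteq K(\mu)$ a.s. Hence a strategy with $\operatorname{dist}(\bar\ell_n,\Gamma)\to0$ a.s. satisfies $\liminf_n\Phi(\bar\ell_n)\ge\mathcal V^*(\mu)$ a.s. The requirement of Definition 2 is equivalent to $L\subseteq G(\mu)$ a.s.*

*Proof.* The vectors $\ell_n-\ell(y_n,p_n)$ are bounded martingale differences for the filtration $\sigma(\xi,X_{-\infty}^n)$, so their averages tend to zero a.s. Also $\langle\theta,\ell(y_n,p_n)\rangle\ge h(\theta,p_n)$. By the ergodic theorem, almost surely
$$\liminf_n\langle\theta,\bar\ell_n\rangle\ge\int h(\theta,p)\,\mu(dp)$$
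for all $\theta$ in a countable dense set. By (1) and separation, $L\subseteq K(\mu)$. The other claims follow by compactness. ∎

Lemma 7 will show that a player who knows $\mu$ can attain every point of $K(\mu)$, so the bound is tight.

The benchmark in [22] imposes the constraint separately for each past. When its Lagrange multiplier depends on the past, it can exceed $\mathcal V^*$. For instance, let $X_n$ alternate between $0$ and $1$, and take $y\in[0,1]$, $u=-xy$, $c=y$ and $\gamma=1/2$. That benchmark is $-1/4$, while playing $y_n=1-X_{n-1}$ meets the constraint and achieves $-1/2$.

In the next two lemmas $\mathcal X$ is finite. Let $\mathcal Q$ be the compact convex set of stationary laws on $\mathcal X^{\mathbb Z}$, with metric
$$d(Q,Q')=\sum_{k\ge1}2^{-k}\|Q_k-Q'_k\|_{TV},$$
where $Q_k$ is the law of $X_1^k$. The *output* of a stationary $\Delta$-valued process $(W_n)$ is obtained by drawing $X_n\sim W_n$, independently given $(W_n)$. Let $\mathcal Q(\mu)$ be the set of laws of outputs of stationary processes with $W_0\sim\mu$.

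**Lemma 1 (Generic processes).**

(a) *The set $\mathcal Q(\mu)$ is nonempty and compact, and it depends continuously on $\mu$ in the Hausdorff metric. For $s\in[0,1]$,*
$$s\mathcal Q(\mu)+(1-s)\mathcal Q(\nu)\subseteq\mathcal Q(s\mu+(1-s)\nu).$$
*If $\mu\preceq\nu$, then $\mathcal Q(\mu)\subseteq\mathcal Q(\nu)$.*

(b) *The laws that are ergodic and have predictive law exactly $\mu$ form a residual subset of $\mathcal Q(\mu)$.*

*Proof.* (a) The output law is given by $Q_k(x_1^k)=\mathbb E\prod_{i\le k}W_i(x_i)$. It is thus a continuous affine function of the law of $(W_n)$. This gives compactness and the first inclusion.

Given a Markov kernel carrying $\mu$ to $\nu$, apply it independently to each $W_n$. The result is a stationary process $(W'_n)$ with marginal $\nu$. If the kernel preserves barycenters, the output law is unchanged, which gives the second inclusion. If the kernel comes from an optimal coupling, then
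$$\|Q_k-Q'_k\|_{TV}\le k\,\mathbb E\|W_0-W_0'\|_{TV}\le ck\,\rho(\mu,\nu)\tag{2}$$
for a constant $c$. This gives continuity.

(b) Let $H$ denote Shannon entropy and $\bar H$ the entropy rate. For the output of $(W_n)$ we have $p_0=\mathbb E[W_0\mid X_{-\infty}^{-1}]$. Therefore
$$\bar H(Q)=\mathbb EH(p_0)\ge\int H\,d\mu .$$
By strict concavity, equality forces $p_0=W_0$ a.s. The entropy rate is upper semicontinuous on $\mathcal Q$. The ergodic laws, being the extreme points of $\mathcal Q$, form a $G_\delta$ set. By Baire's theorem, it therefore suffices to approximate each $Q\in\mathcal Q(\mu)$ by ergodic laws $Q^j\in\mathcal Q(\mu)$ with $\bar H(Q^j)\to\int H\,d\mu$.

Let $Q$ be the output law of $(W_n)$. There are periodic sequences $w^j$ in $\Delta$ whose uniformly random shifts converge in law to $(W_n)$, as in [19]. Indeed, concatenate $j$ independent copies of $(W_1,\dots,W_j)$ and repeat the resulting word periodically. By Hoeffding's inequality and the Borel–Cantelli lemma, almost every realization works.

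Let $\mu_j\to\mu$ be the marginals of these periodic processes, and let $\kappa_j$ be the kernel of an optimal coupling from $\mu_j$ to $\mu$. Apply $\kappa_j$ independently to each coordinate of the randomly shifted $w^j$, and let $Q^j$ be the output law. Then $Q^j\in\mathcal Q(\mu)$, and $Q^j\to Q$ by (2).

Let $b_j(w)$ be the barycenter of $\kappa_j(w,\cdot)$. Given the shift, the letters under $Q^j$ are independent, and their laws are the values of $b_j$ along the shifted sequence. Thus $Q^j$ is a factor of the product of a cyclic rotation and an i.i.d. process, so it is ergodic. Since the shift takes finitely many values,
$$\bar H(Q^j)=\int H(b_j(w))\,\mu_j(dw).$$
This tends to $\int H\,d\mu$, because $\int\|b_j(w)-w\|\,\mu_j(dw)\le\rho(\mu_j,\mu)\to0$. ∎

**Lemma 2 (Persistence).** *Let $z_n\in\mathcal Z$ be Borel functions of $X_1^n$ and an independent seed, and let $L$ be their set of accumulation points. For every open $O\subseteq\mathcal Z$, the set*
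$$R(O)=\big\{\mu:\ \{Q\in\mathcal Q(\mu):\mathbb P_Q(L\subseteq O)>0\}\text{ is not meager in }\mathcal Q(\mu)\big\}$$
*is verifiable.*

*Proof.* Let $F_j=\{v\in\mathcal Z:\operatorname{dist}(v,\mathcal Z\setminus O)\ge1/j\}$. Then $L\subseteq O$ if and only if, for some $j$, we have $z_n\in F_j$ for all $n\ge j$. The functions
$$e_{j,m}(Q)=\mathbb P_Q(z_n\in F_j\text{ for }j\le n\le j+m)$$
are continuous and affine on $\mathcal Q$. As $m\to\infty$ they decrease to an upper semicontinuous function $e_j$. So $\{Q:\mathbb P_Q(L\subseteq O)>0\}$ is the union over $j,k$ of the closed sets $\{e_j\ge1/k\}$.

Let $E$ range over the open balls of $\mathcal Q$ with rational radii and centers in a countable dense set. These balls are convex. Define
$$U_E=\{\mu:\mathcal Q(\mu)\cap E\ne\emptyset\},\qquad \Psi_{j,E}(\mu)=\inf_{Q\in\mathcal Q(\mu)}\big[e_j(Q)+d(Q,E)\big].$$
By Lemma 1(a), $U_E$ is open. If $e_j$ is replaced by $e_{j,m}$, the bracket is continuous and convex in $Q$. By Lemma 1(a) again, its infimum is then continuous, convex and $\preceq$-non-increasing in $\mu$. These infima decrease to $\Psi_{j,E}$, which is therefore an uncertainty functional. We claim that
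$$R(O)=\bigcup_{j,E}\big(U_E\cap\{\Psi_{j,E}>0\}\big).$$

If $\mu\in U_E$ and $\Psi_{j,E}(\mu)>0$, then $e_j>0$ on $\mathcal Q(\mu)\cap E$. This set is nonempty and relatively open, hence not meager. So $\mu\in R(O)$.

Conversely, let $\mu\in R(O)$. Then some set $\{e_j\ge1/k\}\cap\mathcal Q(\mu)$ has nonempty relative interior. Hence there are a ball $E$ meeting $\mathcal Q(\mu)$ and a $\delta>0$ such that $e_j(Q)\ge1/k$ whenever $Q\in\mathcal Q(\mu)$ and $d(Q,E)<\delta$. It follows that $\Psi_{j,E}(\mu)\ge\min(1/k,\delta)>0$. ∎

**Theorem 2 (Necessity).** *If $\mathcal X$ is finite and an $\mathcal N$-universal strategy exists, then there is a stable selection.*

*Proof.* Apply Lemma 2 with $z_n=\bar\ell_n$. For $\mu\in\mathcal N$, let $\Sigma(\mu)$ consist of the continua $C\subseteq G(\mu)$ such that $\mu\in R(B)$ for every $B\in\mathcal B$ containing $C$.

By Lemma 1(b) and the countability of $\mathcal B$, a residual set of $Q\in\mathcal Q(\mu)$ has both of the following properties:

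- $Q$ is ergodic with predictive law $\mu$;
- $\mathbb P_Q(L\subseteq B)=0$ for every $B\in\mathcal B$ with $\mu\notin R(B)$.

Under such a $Q$, universality and Theorem 1 give $L\subseteq G(\mu)$ a.s., and so $L\in\Sigma(\mu)$ a.s. In particular, $\Sigma(\mu)$ is nonempty.

If $\mu\in R(O)$, one of these laws $Q$ also satisfies $\mathbb P_Q(L\subseteq O)>0$, so $\mu\in\Sigma^-(O)$. Conversely, let $C\in\Sigma(\mu)$ lie in $O$. By compactness there is $B\in\mathcal B$ with $C\subseteq B\subseteq O$, and then $\mu\in R(B)\subseteq R(O)$. Thus $\Sigma^-(O)=\mathcal N\cap R(O)$. ∎

The same lemmas yield an obstruction for every observation space: the player can pass between separated optima only if they coexist along an interval.

**Lemma 3 (Hysteresis).** *Let $\mathcal X$ be any compact metric space, and suppose that an $\mathcal N$-universal strategy exists. Let $\mu_t=(1-t)\mu_0+t\mu_1$ belong to $\mathcal N$ for all $t\in(0,1)$. Let $O_1,O_2$ be disjoint open sets with $G(\mu_t)\subseteq O_1\cup O_2$ for all such $t$, and assume that each $O_i$ contains $G(\mu_t)$ for some such $t$. Then $G(\mu_t)$ meets both $O_1$ and $O_2$ for all $t$ in a nonempty open interval.*

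*Proof.* Choose Borel maps $g_0,g_1:\mathbb R/\mathbb Z\to\Delta$ that carry Lebesgue measure to $\mu_0$ and $\mu_1$. Given a binary process $(I_n)$, draw $\alpha$ and $\omega$ independently and uniformly from $\mathbb R/\mathbb Z$, and set
$$W_n=g_{I_n}(\omega+n\alpha).$$
Feed the output $(X_n)$ of this process to the strategy. Then $\bar\ell_n$ is a function of $I_1^n$ and an independent seed. Lemma 2, applied to the alphabet $\{0,1\}$, gives verifiable sets $R(O_1)$ and $R(O_2)$.

Let $\lambda_t$ be the binary predictive law with mass $1-t$ at $\delta_0$ and mass $t$ at $\delta_1$. By Lemma 1(b), for a residual set of $Q\in\mathcal Q(\lambda_t)$ the process $(I_n)$ is ergodic, has zero entropy and has mean $t$. Fix such a $Q$. We show that $L\subseteq G(\mu_t)$ a.s.

The process $(I_n)$ has countably many eigenvalues. Hence its product with the rotation by $\alpha$ is ergodic for all but countably many $\alpha$. Fix such an $\alpha$. Then $(W_n)$ is ergodic, has zero entropy and has marginal $\mu_t$. Its output is a factor of its product with an i.i.d. process, so it is ergodic too.

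For a Borel set $A\subseteq\mathcal X$, let $\chi_n=1_A(X_n)$, and let $H_2$ be the binary entropy function. For every finite-valued Borel map $q$ on $\Delta$, the process $q(W_n)$ has zero entropy rate, so $\bar H(\chi)\le H(\chi_0\mid q(W_0))$. Refining $q$ gives
$$\mathbb EH_2\big(\mathbb E[W_0(A)\mid\chi_{-\infty}^{-1}]\big)=\bar H(\chi)\le\mathbb EH_2(W_0(A)).$$
By strict concavity, $W_0(A)$ is a.s. a function of the past observations. Hence $p_0=\mathbb E[W_0\mid X_{-\infty}^{-1}]=W_0$, and the predictive law of $(X_n)$ is $\mu_t$. Universality and Fubini's theorem now give $L\subseteq G(\mu_t)$ a.s.

Put $T_i=\{t\in(0,1):\lambda_t\in R(O_i)\}$. These sets are open, since a finite convex function of $t$ is continuous on $(0,1)$. They cover $(0,1)$, since the connected set $L$ lies in $O_1$ or in $O_2$. If $t\in T_i$, then $G(\mu_t)$ meets $O_i$. So by assumption neither $T_i$ is the whole interval. As $(0,1)$ is connected, $T_1\cap T_2$ is a nonempty open set. ∎

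## 4 Nested Cell Steering

We now present the algorithm *Nested Cell Steering* (NCS), for an arbitrary compact metric space $\mathcal X$. It commits to smaller and smaller connected sets of nearly optimal loss vectors, moves a target slowly inside them, and steers the average loss toward the target. We first state one known lemma and prove three others. Throughout, $\mu$ is the predictive law of the observed process.

**Lemma 4 (Forecasting, [1, 17]).** *There are Borel maps $\pi_k:\mathcal X^k\to\Delta$ such that $\pi_k(X_{-k}^{-1})\to p_0$ weakly a.s., for every stationary and ergodic process.*

Put $\hat p_n=\pi_{n-1}(X_1^{n-1})$. By Breiman's ergodic theorem [7], if $T$ is the shift and $F_k$ are uniformly bounded functions with $F_k\to0$ a.s., then $\frac1n\sum_{k\le n}F_k\circ T^k\to0$ a.s. Therefore
$$\frac1n\sum_{i=1}^n\|\hat p_i-p_i\|\to0\quad\text{a.s.}\tag{3}$$

**Lemma 5 (Estimation).** *There are estimates $\hat\mu_n(X_1^n)$ and, for each uncertainty functional $\Psi$, estimates $\hat\Psi_n(X_1^n)$, such that $\hat\mu_n\to\mu$ and $\hat\Psi_n\to\Psi(\mu)$ a.s. for every stationary and ergodic process.*

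*Proof.* For each $n$, partition $\Delta$ into at most $n^{1/8}$ Borel sets, so that their largest diameter $\eta_n$ tends to zero. Let $T_j$ be the set of times $i\le n$ at which $\hat p_i$ lies in the $j$th set. For nonempty $T_j$, let $a_j$ and $b_j$ be the averages over $T_j$ of $\delta_{X_i}$ and of $p_i$, respectively. Define
$$\hat\mu_n=\sum_j\frac{|T_j|}{n}\delta_{a_j},\qquad \mu_n'=\sum_j\frac{|T_j|}{n}\delta_{b_j},\qquad \mu_n''=\frac1n\sum_{i\le n}\delta_{p_i}.$$
By construction $\mu_n'\preceq\mu_n''$, and
$$\rho(\mu_n',\mu_n'')\le\eta_n+\frac2n\sum_{i\le n}\|\hat p_i-p_i\|\to0 .$$
The ergodic theorem gives $\mu_n''\to\mu$.

Whether $i\in T_j$ is determined before $X_i$ is observed. By Azuma's inequality,
$$\mathbb P\Big(\Big|\sum_{i\in T_j}\Big(f_k(X_i)-\int f_k\,dp_i\Big)\Big|>n^{3/4}\Big)\le2e^{-\sqrt n/2}.$$
Take a union bound over $j$ and $k\le n$, and apply the Borel–Cantelli lemma. Almost surely, for all large $n$,
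$$\rho(\hat\mu_n,\mu_n')\le\epsilon_n:=n^{-1/8}+2^{-n}.$$
In particular, $\hat\mu_n\to\mu$.

Set $\hat\Psi_n=\max\{\Psi(\nu):\rho(\nu,\hat\mu_n)\le\epsilon_n\}$. Since $\Psi$ is upper semicontinuous, $\hat\Psi_n$ is Borel and $\limsup_n\hat\Psi_n\le\Psi(\mu)$. In the other direction, for large $n$,
$$\hat\Psi_n\ge\Psi(\mu_n')\ge\Psi(\mu_n'').$$
By convexity, $n\Psi(\mu''_n)$ is a subadditive process. Kingman's theorem [10] gives $\Psi(\mu_n'')\to\inf_k\mathbb E\Psi(\mu''_k)$ a.s. The mean of the random measure $\mu_k''$ is $\mu$. Jensen's inequality for each $\Psi_m$, followed by dominated convergence, gives $\mathbb E\Psi(\mu_k'')\ge\Psi(\mu)$. ∎

**Lemma 6 (Verification).** *For every nonempty countable family $(A_i)$ of verifiable sets there are guesses $J_n(X_1^n)$ with the following property. If $\mu\in\bigcup_iA_i$, then a.s. $J_n$ is eventually equal to an index $J$ with $\mu\in A_J$.*

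*Proof.* Splitting each set into its pieces, we may assume that $A_i=U_i\cap\{\Psi^i>0\}$ for $i=1,2,\dots$. Then $\mu\in A_i$ exactly when
$$s_i=\min\{1/i,\ \Psi^i(\mu),\ \rho(\mu,\mathcal M\setminus U_i)\}$$
is positive. Substituting the estimates of Lemma 5 gives numbers $\hat s_{i,n}\in[0,1/i]$. They converge a.s. to $s_i$, uniformly in $i$.

Start with any index. Keep the current index as long as its estimate is at least $\frac12\max_i\hat s_{i,n}$, and otherwise switch to the first maximizer.

Let $s=\max_is_i>0$, and consider the times after all errors have fallen below $s/8$. An index chosen at such a time has $s_i\ge3s/4$. Its later estimates are at least $5s/8$, while the switching threshold is at most $9s/16$. So there is at most one more switch. The final index satisfies $s_J\ge s/2>0$. ∎

Given targets $w_n=w_n(X_1^n)\in\mathcal Z$, put $\theta_n=\bar\ell_n-w_n$. The *steering rule* chooses as $y_{n+1}$ the first point $y$ of a fixed dense sequence in $\mathcal Y$ such that
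$$\langle\theta_n,\ell(y,\hat p_{n+1})\rangle\le h(\theta_n,\hat p_{n+1})+1/n.\tag{4}$$

**Lemma 7 (Steering).** *If $n|w_{n+1}-w_n|\to0$ a.s., then under the steering rule, almost surely,*
$$\limsup_n|\bar\ell_n-w_n|\le\limsup_n\operatorname{dist}(w_n,K(\mu)).$$

*Proof.* We have
$$(n+1)\theta_{n+1}=n\theta_n+(\ell_{n+1}-w_n)-(n+1)(w_{n+1}-w_n).$$
Squaring and summing gives
$$N^2|\theta_N|^2=2\sum_{n<N}n\langle\theta_n,\ell_{n+1}-w_n\rangle+o(N^2).\tag{5}$$

Put $g(\theta,p)=h(\theta,p)-\int h(\theta,\cdot)\,d\mu$ and $a_n=\langle\theta_n,\ell_{n+1}\rangle-\int h(\theta_n,\cdot)\,d\mu$. Then
$$a_n=\langle\theta_n,\ell_{n+1}-\ell(y_{n+1},p_{n+1})\rangle+\big[\langle\theta_n,\ell(y_{n+1},p_{n+1})\rangle-h(\theta_n,p_{n+1})\big]+g(\theta_n,p_{n+1}).$$
We claim that the averages of each of the three terms tend to zero a.s. The first term is a bounded martingale difference. For the second, the claim follows from (3), (4) and the uniform continuity of $\ell(y,p)$.

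For the third, note that $g$ is Lipschitz in $\theta$, uniformly in $p$. The ergodic theorem, applied on finite nets, gives
$$\sup_{\theta\in\mathcal Z-\mathcal Z}\Big|\sum_{n\le N}g(\theta,p_{n+1})\Big|=o(N).$$
Fix $m\ge2$ and divide $\{1,\dots,N\}$ into $m$ consecutive blocks of nearly equal length. Since $\theta_n$ is bounded and $|\theta_{n+1}-\theta_n|=O(1/n)$, it varies by $O(1/j)$ on the $j$th block. Freezing $\theta_n$ on each block therefore changes $\sum_{n\le N}g(\theta_n,p_{n+1})$ by $O(N\log m/m)$. The frozen sum is $o(N)$. Letting $m\to\infty$ proves the claim.

Summation by parts now gives $\sum_{n<N}na_n=o(N^2)$. By (1),
$$\int h(\theta_n,\cdot)\,d\mu-\langle\theta_n,w_n\rangle\le|\theta_n|\operatorname{dist}(w_n,K(\mu)).$$
Substituting into (5), we obtain
$$\limsup_n|\theta_n|^2\le\limsup_n|\theta_n|\cdot\limsup_n\operatorname{dist}(w_n,K(\mu)).\qquad∎$$

Let $\Sigma$ be a stable selection. A *cell* is a connected member of $\mathcal B$. The set $\mathcal Z$ is itself a cell. Since balls in $\mathcal Z$ are convex, any two points of a cell are joined by a polygonal path inside it. For each cell and each pair of its points in $\mathcal Z_0$, fix such a path and call it their *route*.

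For each cell $B$, fix a verifiable set $S(B)$ with $S(B)\cap\mathcal N=\Sigma^-(B)$. If $\Phi$ varies by at most $1/k$ on $B$, and every point of $B$ is within $1/k$ of $\Gamma$, put
$$A(k,B)=S(B)\cap\Big\{\mu:\sup_{v\in B}\operatorname{dist}(v,K(\mu))<1/k\Big\}.$$
Otherwise put $A(k,B)=\emptyset$. These sets are verifiable, because the second condition is open.

For each pair $(k,B)$, apply Lemma 6 to the sets $A(k,B')$, indexed by the cells $B'\subseteq B$. Denote the cell guessed at time $n$ by $J_n(k,B)$.

---

**Algorithm 1: Nested Cell Steering (NCS)**

**Input:** a stable selection $\Sigma$ and a point $w_1\in\mathcal Z_0$. Play an arbitrary $y_1$.

**For** $n=1,2,\dots$

1. Observe $X_n$, and compute $\bar\ell_n$ and $\hat p_{n+1}$.
2. If no route is in progress:
   - set $B_0^n=\mathcal Z$ and $B_k^n=J_n(k,B^n_{k-1})$ for $1\le k\le n$;
   - let $v$ be the first point of $\mathcal Z_0$ in $B_n^n$;
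   - for the largest $k\le n$ with $w_n\in B_k^n$, start the route from $w_n$ to $v$ in $B_k^n$.
3. Obtain $w_{n+1}$ by advancing along the route by length $1/(n\log(n+1))$. If its end is reached, stop there and finish the route.
4. Play $y_{n+1}$ according to (4).

**End For**

---

**Theorem 3 (Universality of NCS).** *For every stable selection, NCS is $\mathcal N$-universal.*

*Proof.* Let $\mu\in\mathcal N$. We work on the almost sure event on which Lemma 6 holds for all of the countably many pairs $(k,B)$.

We show by induction on $k\ge1$ that the guesses $B_k^n$ eventually equal a cell $B_k$ with $\mu\in A(k,B_k)$. Put $B_0=\mathcal Z$. The cell $B_{k-1}$ contains some $C\in\Sigma(\mu)$. For $k=1$ this holds because $\Sigma(\mu)$ is nonempty, and for $k>1$ it follows from the induction hypothesis.

Cover $C$ by finitely many small balls from $\mathcal B$, each of which meets $C$. Their union $B'$ is connected, because $C$ is. Moreover, $C\subseteq K(\mu)\cap\Gamma$ and $\Phi$ is constant on $C$. Hence, if the balls are small enough, $B'\subseteq B_{k-1}$ and $\mu\in A(k,B')$. Lemma 6, applied to the pair $(k,B_{k-1})$, completes the induction.

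Every route is finished in finite time, since $\sum_n1/(n\log(n+1))=\infty$. Fix $k$, and consider the routes started at times $n\ge k$ after the first $k$ guesses have settled. The first of these ends in $B_k$. Each later one starts in $B_k$, so by step 2 it runs inside a cell contained in $B_k$. Thus $w_n\in B_k$ for all large $n$.

Every point of $B_k$ is within $1/k$ of $K(\mu)$ and of $\Gamma$. Since $B_k$ meets $G(\mu)$, we also have $|\Phi-\mathcal V^*(\mu)|\le1/k$ on $B_k$. As $k$ is arbitrary,
$$\operatorname{dist}(w_n,K(\mu))\to0,\qquad\operatorname{dist}(w_n,\Gamma)\to0,\qquad\Phi(w_n)\to\mathcal V^*(\mu).$$
Finally, $n|w_{n+1}-w_n|\le1/\log(n+1)$, so Lemma 7 gives $\bar\ell_n-w_n\to0$. ∎

If a fixed error is allowed, no condition is needed.

**Corollary 1 (Approximate universality).** *For every $\epsilon>0$ there is a strategy such that, on every stationary and ergodic process with feasible $\mu$, almost surely*
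$$\limsup_n\operatorname{dist}(\bar\ell_n,\Gamma)\le\epsilon,\qquad\limsup_n\Phi(\bar\ell_n)\le\mathcal V^*(\mu)+\epsilon .$$

*Proof.* Choose $\delta\in(0,\epsilon]$ such that $\Phi$ varies by at most $\epsilon/2$ over distances up to $\delta$. For $v$ in a countable dense subset of $\Gamma$, the sets
$$\{\mu:\operatorname{dist}(v,K(\mu))<\delta,\ \mathcal V^*(\mu)>\Phi(v)-\epsilon/2\}$$
are open and cover the feasible laws. Let $w_n$ be the point $v$ guessed by Lemma 6, and apply Lemma 7. ∎

## 5 Phase Transitions

Unless separated optima coexist on a whole open set of laws, the characterization takes a simpler form, which is valid for every compact metric space $\mathcal X$.

Let $\mathcal N_0=\{\mu\in\mathcal N:G(\mu)\text{ is connected}\}$. Call the problem *non-degenerate* if $\mathcal N$ is open, $\mathcal V^*$ is continuous on $\mathcal N$, and $\mathcal N_0$ is dense in $\mathcal N$. In that case $G$ has a closed graph over $\mathcal N$, so $\{\mu\in\mathcal N:G(\mu)\subseteq O\}$ is open whenever $O$ is.

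When $\Gamma=\mathcal Z$ and $\mathcal N=\mathcal M$, the objective $\Phi+\langle\theta,\cdot\rangle$ is non-degenerate for Lebesgue-almost every $\theta$. Indeed, each of its minimizers on $K(\mu)$ is a supergradient of the concave function $\theta\mapsto\min_{K(\mu)}(\Phi+\langle\theta,\cdot\rangle)$, which is differentiable almost everywhere. So for almost every $\theta$, the minimizer is unique for all $\mu$ in a countable dense set.

**Definition 5 (Phase transition).** For a non-degenerate problem and $\mu\in\mathcal N$, let $G_0(\mu)$ be the set of limits of sequences $v_j\in G(\mu_j)$ with $\mu_j\in\mathcal N_0$ and $\mu_j\to\mu$. It is a nonempty subset of $G(\mu)$. There is a *phase transition* at $\mu$ if $G_0(\mu)$ meets two different connected components of $G(\mu)$.

**Theorem 4 (Dichotomy).** *A non-degenerate problem has an $\mathcal N$-universal strategy if and only if it has no phase transition.*

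*Proof.* We use a standard fact about compact sets. If $C$ is a component of $G(\mu)$ and $O\supseteq C$ is open, then there are disjoint open sets $O_1,O_2$ with
$$C\subseteq O_1\subseteq O,\qquad G(\mu)\subseteq O_1\cup O_2.\tag{6}$$

Suppose that there is no phase transition. Let $C(\mu)$ be the component containing $G_0(\mu)$, and put $\Sigma(\mu)=\{C(\mu)\}$. Let $C(\mu)\subseteq O$, and choose $O_1,O_2$ as in (6).

On some open neighborhood $U\subseteq\mathcal N$ of $\mu$ we have $G(\nu)\subseteq O_1\cup O_2$. After shrinking $U$, we also have $G(\nu)\subseteq O_1$ for $\nu\in U\cap\mathcal N_0$, since otherwise $G_0(\mu)$ would contain a point outside $O_1$. For any $\nu\in U$, the points of $G_0(\nu)$ are then limits of points of $O_1$, so they do not lie in $O_2$. By connectedness, $C(\nu)\subseteq O_1$. Thus $\Sigma^-(O)$ is open, and Theorem 3 applies.

Now suppose that there is a phase transition at $\mu$. Apply (6) to one of the two components, with $O$ the complement of the other. This gives disjoint open sets $O_1,O_2$ that cover $G(\mu)$ and both meet $G_0(\mu)$. Let $U\subseteq\mathcal N$ be an open ball around $\mu$ on which $G(\nu)\subseteq O_1\cup O_2$. This ball is convex. The sets
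$$U_i=\{\nu\in U:G(\nu)\subseteq O_i\}$$
are open and nonempty. Their union contains $U\cap\mathcal N_0$, so it is dense in $U$.

Fix a rational $t\in(0,1)$. The pairs $(\mu_0,\mu_1)\in U_1\times U_2$ for which $\mu_t=(1-t)\mu_0+t\mu_1$ lies in $U_1\cup U_2$ form an open set. To see that this set is dense, take any pair and choose $\nu\in U_1\cup U_2$ close to $\mu_t$. Apply to $\mu_0$ and $\mu_1$ the kernel of an optimal coupling from $\mu_t$ to $\nu$. The resulting laws satisfy $(1-t)\mu_0'+t\mu_1'=\nu$ and
$$(1-t)\rho(\mu_0,\mu_0')+t\rho(\mu_1,\mu_1')\le\rho(\mu_t,\nu).$$

By Baire's theorem, some pair in $U_1\times U_2$ has $\mu_t\in U_1\cup U_2$ for every rational $t\in(0,1)$. Along this segment, $\mu_t\in U_1$ for $t$ near $0$ and $\mu_t\in U_2$ for $t$ near $1$. But there is no interval on which $G(\mu_t)$ meets both $O_1$ and $O_2$. By Lemma 3, no strategy is $\mathcal N$-universal. ∎

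Recall that $\Phi$ is *quasi-convex* if its sublevel sets are convex.

**Corollary 2 (Quasi-convexity).** *Let $\Gamma=\mathcal Z$. An $\mathcal M$-universal strategy exists for every choice of $\mathcal X$, $\mathcal Y$ and $\ell$ if and only if $\Phi$ is quasi-convex. If it is not, universality already fails for binary observations and a loss that is affine in the prediction.*

*Proof.* If $\Phi$ is quasi-convex, every $G(\mu)$ is convex, and Theorem 4 applies.

Otherwise, there are an affine map $z:[0,1]\to\mathcal Z$ and a point $s\in(0,1)$ such that $\phi=\Phi\circ z$ satisfies $\phi(s)>\max\{\phi(0),\phi(1)\}$. The functions
$$f(a)=\min_{[a,s]}\phi,\qquad g(b)=\min_{[s,b]}\phi$$
are continuous, $f$ is non-decreasing, and $g$ is non-increasing. All but countably many levels strictly between $\max\{\phi(0),\phi(1)\}$ and $\phi(s)$ are taken exactly once by each of them. Fix such a level $c=f(a)=g(b)$, where $0<a<s<b<1$.

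Take $0<\eta<\min\{a,s-a,b-s,1-b\}$, and let
$$\mathcal X=\{-1,1\},\qquad\mathcal Y=[a,b],\qquad\ell(y,x)=z(y+\eta x).$$
With $m=\mathbb EX_0$, we have $K(\mu)=z([a+\eta m,\,b+\eta m])$. If $m<0$, then $f(a+\eta m)<c<g(b+\eta m)$, so all optima lie strictly before $z(s)$ on the segment. If $m>0$, they all lie strictly after $z(s)$. If $m=0$, the point $z(s)$ is still not optimal.

Let $O_1,O_2$ be the two sides of the hyperplane through $z(s)$ orthogonal to the segment. Lemma 3, applied to a segment of laws along which $m$ runs from $-1$ to $1$, excludes a universal strategy. ∎

This obstruction is caused by dependence.

**Corollary 3 (Independent observations).** *If $\Gamma=\mathcal Z$, then for every continuous $\Phi$ there is a strategy that is universal over all i.i.d. processes.*

*Proof.* Take $\mathcal N=\{\delta_p:p\in\Delta\}$, and let $\Sigma(\mu)$ consist of all singletons in $G(\mu)$. Since $G$ has a closed graph, $\{p:G(\delta_p)\cap O\ne\emptyset\}$ is a countable union of closed sets for every open $O$. For a nonempty closed $F\subseteq\Delta$, the functions
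$$\Psi_m(\mu)=\max_{p\in F}\Big(1-m\int\|q-p\|\,\mu(dq)\Big)^+$$
satisfy the conditions of Definition 3, and they decrease to the indicator of $\{\delta_p:p\in F\}$. So $\Sigma$ is stable, and Theorem 3 applies. ∎

We end with the portfolio problem that motivated [22]. Let $\mathcal X\subset(0,\infty)^d$ be a compact set of price-relative vectors, and let $\mathcal Y$ be the simplex. The investor maximizes the average of $\log\langle y_n,X_n\rangle$, while keeping the empirical variance of the returns $r(y_n,X_n)$ asymptotically at most $\gamma$. Thus
$$\ell=(-\log\langle y,x\rangle,\ r,\ r^2),\qquad\Phi(v)=v_1,\qquad\Gamma=\{v_3-v_2^2\le\gamma\}.$$
Let $\mathcal N$ be the open set of *strictly feasible* laws, those for which some $v\in K(\mu)$ has $v_3-v_2^2<\gamma$.

**Corollary 4 (Variance constraints).**

(a) *For simple returns $r=\langle y,x\rangle$, an $\mathcal N$-universal strategy always exists.*

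(b) *For log-returns $r=\log\langle y,x\rangle$, one exists if the ratio of the largest price relative to the smallest is at most $e$.*

(c) *For log-returns, there is a market with two assets and five outcomes in which none exists.*

*Proof.* (a) Realize two points $v^0,v^1\in K(\mu)$ by pairs $(W,Y^0)$ and $(W,Y^1)$ on one probability space, and draw $X\sim W$ given $(W,Y^0,Y^1)$. The portfolios $Y^s=(1-s)Y^0+sY^1$ define a continuous path in $K(\mu)$ from $v^0$ to $v^1$. Both the objective and the variance are convex in $s$. Hence $G(\mu)$ is connected.

Taking $v^0$ optimal and $v^1$ strictly feasible shows that $v^0$ is a limit of strictly feasible points. Since $K$ is continuous, $\mathcal V^*$ is upper semicontinuous on $\mathcal N$, and therefore continuous there. Theorem 4 applies.

(b) Along the same path, let $m(s)$ and $V(s)$ be the mean and variance of $r_s=\log\langle Y^s,X\rangle$. Since $r_s''=-(r_s')^2$, differentiation gives
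$$\big(e^{2m}V'\big)'=2e^{2m}\,\mathbb E\big[(r_s'-m')^2(1-r_s+m)\big].$$
The assumption gives $r_s-m\le1$, so the right side is nonnegative. Thus $V$ is convex as a function of $\int_0^se^{-2m}$, and the argument of (a) applies.

(c) Let $\gamma=1$, $M=e^{100}$ and $q=10^{-4}$. Let $p$ give probabilities $q,\ q,\ 1-2q$ to the outcomes $(M,4)$, $(1,4M)$, $(1,4)$. Let $p'$ give probabilities $q,\ 1-q$ to $(M,M)$, $(1,1)$. Put $\mu_t=(1-t)\delta_p+t\delta_{p'}$. Holding the first asset gives variance $1-q$, so every $\mu_t$ is strictly feasible.

We claim that every portfolio satisfies
$$\mathbb E(r-\log2)^2\ge1.05\tag{7}$$
under both $p$ and $p'$. Consider $p$ first.

- If both weights are at least $1/6$, then $r-\log2>97$ on both rare outcomes, and $2q\cdot97^2>1.05$.
- Otherwise one weight exceeds $5/6$, and $r-\log2>99$ on one rare outcome. On the common outcome, $\langle y,x\rangle$ is below $3/2$ or above $7/2$, so $|r-\log2|>0.28$. Here $q\cdot99^2+(1-2q)\,0.28^2>1.05$.

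Under $p'$, every portfolio has the return distribution that the first asset has under $p$. This proves (7).

By (7), a point of $K(\mu_t)$ with $v_2=\log2$ has variance at least $1.05$, so it is infeasible. All points of $G(\mu_t)$ share the same value of $v_2=-v_1$. Hence each $G(\mu_t)$ lies entirely in one of the sets
$$O_1=\{v_2>\log2\},\qquad O_2=\{v_2<\log2\}.$$
For $t$ near $0$, holding the second asset is feasible and has mean log-return above $\log2$, so $G(\mu_t)\subseteq O_1$. For $t$ near $1$, every attainable mean is close to $0.01$, so $G(\mu_t)\subseteq O_2$. Lemma 3 excludes a universal strategy. ∎

## 6 Concluding Remarks

We characterized the multi-objective problems on finite observation spaces that admit a universal strategy over stationary and ergodic processes. For non-degenerate problems on compact observation spaces, we showed that phase transitions are the only obstruction. Convexity helps because it makes optimal sets connected.

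The proofs of Theorems 1–4 use only that $\mathcal Z$ is a compact convex subset of a separable Hilbert space. By embedding probability measures in such a space, they also cover weakly continuous objectives and weakly closed constraints on the whole empirical distribution of $(y_n,X_n)$.

NCS is an existence construction. It is not computationally efficient, and we give no rate of convergence. Theorem 2 uses the finiteness of $\mathcal X$, in particular to make the functions $e_{j,m}$ continuous. For degenerate problems on infinite observation spaces we have the sufficient condition of Theorem 3 and the necessary condition of Lemma 3, and an exact criterion remains open.
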